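# LATCH: Tight Bounds for Chosen-Covertext Security Under Hardware Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two machines that run the same language model rarely compute the same probabilities. STEALTH recently showed that steganography can survive this mismatch when the warden only reads. We determine what mismatch costs under chosen-covertext attack, where the warden also edits texts and observes the receiver. Suppose the sender's log-odds are within $\varepsilon$ of the receiver's, and within $R$ of a reference model that both can evaluate bit for bit. We prove that $\kappa$ bits of security take $2^{\Theta(\kappa\min\{\varepsilon,R^2\})}$ model calls, up to polynomial factors. The lower bound covers every scheme that uses its model through calls, even one that is only meant to work on matching hardware. The upper bound is a new scheme, LATCH, that authenticates a text down to its last token without changing its distribution. Thus, given pseudorandom functions, polynomial-time chosen-covertext security is possible exactly when the mismatch tends to zero, however slowly. We also rule out universal chosen-covertext-secure steganography. This answers a 2005 question of Hopper that had been settled only for encoders that cannot look ahead.

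## 1. Introduction

Provably secure steganography hides a payload in text that is indistinguishable from an honest sample [2]. Efficient schemes for language models, such as Meteor and Discop [3, 4], need both parties to compute identical token probabilities. Fleshman [1] showed that a change of GPU, precision, or scoring mode defeats this assumption. His scheme, STEALTH, restores decoding with a receiver that forgives disagreements, and is proved secure against a passive warden.

A censor or platform operator can do more than read. It can alter a comment, deliver the altered copy, and watch the receiver. The standard notion for this setting is security against *chosen-covertext attack* (CCA) [5]. It requires, in particular, that no one can turn a stegotext into a second text carrying the same payload. The known way to achieve this on general channels is for the receiver to regenerate the text and demand an exact match [6], which is the step that mismatch takes away. A receiver that forgives disagreements may be unable to tell a rounding error from an edit.

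The sender might try to compensate by searching many continuations, embedding a signature, or sharing a deterministic approximation of its model. We determine how much all such strategies can achieve. Let $\varepsilon$ bound the mismatch between sender and receiver, and let $R$ bound the distance from the sender's model to a bit-exact shared reference. For payloads of $2\kappa$ bits, the number of model calls needed to hold the warden's advantage to $2^{-\kappa}$ is

$$2^{\Theta(\kappa\,\min\{\varepsilon,\,R^2\})},$$

up to a factor polynomial in $\kappa$. Mismatch that the sender cannot compute is charged linearly, while mismatch that it can compute is charged quadratically. Specifically, we:

- Attack every stegosystem with a budget of $T$ calls, using one decoding query, with advantage about $T^{-O(1/\min\{\varepsilon,R^2\})}$ (Theorem 1);
- Deduce that universal CCA-secure steganography is impossible, even with look-ahead (Corollary 1);
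- Construct LATCH, which matches the attack and works for every model with enough entropy (Theorem 2 and Corollary 2); and
- Find the exact exponent, KL divergence divided by cross-entropy, for independently perturbed models when the receiver holds only the reference (Theorem 3).

## 2. Background and Related Work

**Steganography under mismatch.** STEALTH [1] combines a keyed exponential race with a spinal code. Zamir's scheme [9] avoids mismatch by decoding without a model. Neither claims CCA security. Lysyanskaya and Meyerovich [10] study a different gap, between the sender's sampler and the true channel. Adler and Tang [11] use bounded logit error, as we do, in the setting of compression.

**Active wardens.** Backes and Cachin [5] defined CCA security. They achieved a *replayable* relaxation, which disregards new encodings of the challenge payload. Hopper [6] achieved the full notion when both parties hold the same exact sampler. He asked whether a *universal* scheme exists, meaning one that works on every channel of high entropy given only sampling access.

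The closest earlier work is by Berndt and Liśkiewicz [7]. They give a CCA-secure scheme for memoryless channels. They also prove impossibility, against non-uniform wardens, for encoders that must commit to each document before sampling the next. Their hard channels are simpler than ours, but the restriction excludes a language-model sender, which can look ahead and start over. These works do not treat a receiver with an approximate model.

**Black-box lower bounds.** Dedić et al. [8] bound the rate of passive schemes by counting queries to a random channel. We borrow that framework.

**Unforgeable watermarks.** Signature-based watermarks [12, 13] use later text to authenticate earlier text. The guarantee of Lin et al. explicitly omits the last block [13, Remark 1.6]. The end of the text is also where our lower bound applies.

**The exponential race.** Given a distribution $p$ and independent $E_a\sim\mathrm{Exp}(1)$, say that token $a$ *wins by factor* $\beta$ if $\beta E_a/p(a)<E_b/p(b)$ for every $b\ne a$. Comparing two independent exponentials gives

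$$\Pr[a\text{ wins by factor }\beta]=\frac{p(a)}{p(a)+\beta(1-p(a))}.\tag{1}$$

The ordinary winner, with $\beta=1$, is a sample from $p$. This is the sampler used in [1].

**Rejection sampling.** LATCH adapts three known ideas. A high-entropy opening serves as a nonce, as in Christ et al. [14]. Outputs near a decision boundary are discarded, as in lattice signatures with aborts [15, 16]. Samples from a shared proposal are corrected by rejection, as in channel simulation [17], at a cost exponential in the KL divergence (compare [18]).

## 3. Threat Model and Goals

A model $p$ assigns to each prefix $u$ a distribution $p(\cdot\mid u)$ on a finite vocabulary $V$. A *call* returns this whole distribution at any prefix the caller chooses. Prefixes include the prompt, with its end marked, and we leave the prompt out of the notation. Along a text $x$ we write $p_t=p(x_t\mid x_{<t})$. The *$p$-surprisal* of a set of positions is the sum of $-\ln p_t$ over that set.

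We write $d(p,q)\le D$ if

$$p(a\mid u)\,q(b\mid u)\le e^{D}\,q(a\mid u)\,p(b\mid u)\quad\text{for all }u,a,b.$$

This symmetric condition holds whenever corresponding logits differ by at most $D/2$.

An *$(\varepsilon,R)$-deployment* is a triple of models with $d(p,q)\le\varepsilon$ and $d(p,r)\le R$. Honest text comes from $p$. The sender can call $p$ and $r$, and the receiver can call $q$ and $r$. For example, $p$ and $q$ may be bf16 deployments on different GPUs, and $r$ an integer-arithmetic version. Taking $R=\infty$ models the absence of a useful reference. For $\varepsilon,R\in(0,\infty]$ we set

$$\Delta=\min\{\varepsilon,R^2,1\}.$$

A stegosystem carries $\ell$-bit payloads, and its keys are independent of the deployment. It has *budget* $T$ if each party makes at most $T$ calls per message and no text or queried prefix exceeds $T$ tokens. Our lower bounds allow public or secret keys, nonces, state, and unlimited computation.

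**Definition 1 (CCA security, after [5, 6]).** The warden knows $p,q,r$ and has two oracles.

- The *encoding oracle* takes a prompt and a payload. It returns the sender's text in the real game, and an honest sample from $p$ in the honest game.
- The *decoding oracle* runs the receiver on any prompt–text pair that the encoding oracle has not returned.

The advantage $\mathrm{Adv}$ is the absolute difference between the warden's probabilities of outputting 1 in the two games.

Our goals are a small advantage, reliable decoding, and a small budget.

## 4. Mismatch Breaks Chosen-Covertext Security

Call a deployment *balanced* if $V=\{\pm1\}$ and all next-token probabilities lie in $[3/8,5/8]$. Such models have entropy at every position, so the attack does not rely on a shortage of it. Honest samples may be cut off by any stopping rule within the budget.

**Theorem 1 (Attack).** *There is an absolute constant $C$ with the following property. Suppose a stegosystem with budget $T\ge2$ decodes a uniform payload with probability at least $1/2$ on every balanced $(\varepsilon,R)$-deployment with $q=p$. Then on some balanced $(\varepsilon,R)$-deployment, a warden with one encoding query and at most one decoding query has*

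$$\mathrm{Adv}\ge T^{-C/\Delta}-2^{-\ell}.$$

*The models and the warden have circuits of size $\mathrm{poly}(T,\ell,1/\Delta)$.* Proof in Appendix A.

The theorem assumes correctness only on matching hardware. A scheme therefore cannot escape it by giving up on mismatched receivers.

**Why the attack works.** Draw $p$ at random and consider the last $k$ tokens. A covert sender must favor likely tokens, so the models on which it writes the ending $y$ tend to be models that favor $y$. Nudge each of them against $y$. This moves the set of such models toward the center of the prior and multiplies its probability by $e^{\Omega(k\Delta)}$.

Once this factor exceeds a polynomial in $T$, the nudged sets for different endings must overlap. An overlap gives two nearby models on which the sender writes the same text with different endings. We give one model to the sender and the other to the receiver, and the warden swaps the endings.

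**Universal steganography.** In the model of [7], documents are bit strings, the encoder samples from the channel, and the decoder has no access to it.

**Corollary 1.** *No polynomial-time stegosystem with payloads of $\omega(\log\lambda)$ bits is reliable and CCA-secure on all channels of min-entropy $\omega(\log\lambda)$ per document, where $\lambda$ is the security parameter. This holds even if the encoder may sample after arbitrary histories and the warden is uniform.* Proof in Appendix A.

## 5. LATCH

LATCH ends a text with a *seal*: a suffix that the receiver can regenerate from the key and everything before it. Not every attempt yields a usable seal, so the sender retries. The acceptance probabilities are chosen so that retrying introduces no bias.

### 5.1 Two Seals

Texts have $n$ tokens, with END followed by deterministic padding, so they end naturally. The key is a random function $F$ that maps a prefix and a label to independent $\mathrm{Exp}(1)$ variables indexed by $V$. Let $\kappa$ be the target security level, and put $S_0=\ln(2n2^\kappa)$. A seal occupies the positions after a *cut* $c$ and takes one of two forms.

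| | Margin seal ($\varepsilon\le1$) | Reference seal ($R<\infty$) |
|---|---|---|
| Sender's race model $g$ | $p$ | $r$ |
| Receiver's model $g'$ | $q$ | $r$ |
| Bound $D$ on $d(p,g')$ | $\varepsilon$ | $R$ |
| Seal surprisal $S$ | $e^\varepsilon S_0$ | $S_0$ |
| Weight $W(x)$ | $\prod_{t>c}\big(1+(e^\varepsilon-1)(1-p_t)\big)^{-1}$ | $\prod_{t>c}r_t/p_t$ |

Fix a statistical parameter $\lambda\ge1$ and a threshold $w\in(0,1]$, to be chosen in Lemma 2. Set

$$J=\lceil\lambda(n+1)/w\rceil,\qquad \Lambda=e^{2D}\big(\lambda+\ln(4\ell nJ^2)\big).$$

### 5.2 Layout of a Text

Split a text from the left into *phases* $0,1,\dots,\ell$. Each phase ends as soon as its $p$-surprisal reaches $\Lambda$. Phase 0 is the *head*, and phase $i\ge1$ carries payload bit $m_i$.

Let $c$ be the largest index such that $x_{>c}$ has $g$-surprisal at least $S$. The text is *rich* if $c$ exists and phase $\ell$ ends at or before position $c$. It is *good* if it is rich and $W(x)\ge w$. For good texts put $c(x)=c$. For all other texts put $c(x)=n$ and reset $W(x)=1$.

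Richness is an entropy condition. If no token has surprisal above $B$, then a total surprisal of $(\ell+1)(\Lambda+B)+e^DS$ suffices.

### 5.3 Encoding and Decoding

**Algorithm 1 (Sender).** Make up to $J$ attempts and post the first accepted text. If none is accepted, post a fresh honest sample. One attempt runs as follows.

1. Draw $c$ uniformly from $\{0,\dots,n\}$.
2. Generate $x_1,\dots,x_c$. While phase $i\in\{1,\dots,\ell\}$ is in progress, run the race on $p$ with noise $F(x_{<t},(i,m_i))$. Elsewhere, sample from $p$ with private coins.
3. If $c<n$ and phase $\ell$ has not ended, reject.
4. Generate $x_{c+1},\dots,x_n$ by the race on $g$ with noise $F(x_{<t},(\mathsf{seal},c,m))$. For the margin seal, reject unless each of these tokens wins by factor $e^\varepsilon$.
5. If $c(x)\ne c$, reject. Otherwise accept with probability $w/W(x)$.

**Algorithm 2 (Receiver).**

1. Score $x$ under $g'$. Output FAIL if it has probability zero.
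2. Say that label $(i,b)$ is *present* if, on some interval of $g'$-surprisal at least $e^{-D}\Lambda$, every $x_t$ wins the race on $g'$ by factor $e^{-D}$ under noise $F(x_{<t},(i,b))$.
3. If exactly one label $(i,m_i)$ is present for each $i$, let $m$ be the resulting payload. Otherwise output FAIL.
4. Output $m$ if there is a $c<n$ such that $x_{>c}$ has $g'$-surprisal at least $S_0$ and each of its tokens wins the race on $g'$ under noise $F(x_{<t},(\mathsf{seal},c,m))$. Otherwise output FAIL.

Both parties are stateless, and the receiver needs one teacher-forced pass.

## 6. Security Analysis

### 6.1 Security Theorem

**Lemma 1 (Accepted texts are honest).** *With fresh noise, an attempt is accepted with text $x$ with probability exactly $w\,p(x)/(n+1)$.* Proof in Appendix A.

**Theorem 2 (Security).** *For either seal and every $(\varepsilon,R)$-deployment:*

1. *Every warden making $Q$ queries in total has $\mathrm{Adv}\le Q2^{-\kappa}+Q^2e^{-\lambda}$. The same bound holds for the probability that any decoding query returns a payload.*
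2. *Each payload is decoded except with probability $\eta+3e^{-\lambda}$, where $\eta$ is the probability that an honest text is not good.*
3. *The sender makes $O(\lambda n^2/w)$ calls and the receiver makes $n$.*

Proof in Appendix A.

Security needs no entropy assumption, since only decoding depends on $\eta$. It remains to choose $w$.

**Lemma 2 (Cost of a seal).**

1. *For the margin seal, take $1/w=e^{\varepsilon+(e^\varepsilon-1)S}\le e\,(2n2^\kappa)^{5\varepsilon}$. Then every rich text is good.*
2. *For the reference seal with $R\le1/4$ and $\zeta\in(0,1)$, take $1/w=e^R(n/\zeta)(2n2^\kappa)^{3R^2}$. Then an honest text is rich but not good with probability at most $\zeta$.*

Proof in Appendix A.

### 6.2 Finite Keys and Finite Precision

Replacing $F$ by a pseudorandom function adds that function's distinguishing advantage. Noise enters only through comparisons of $\ln(E_a/E_b)$ with thresholds fixed by the prefix, and this variable has density at most $1/4$. With $j$-bit noise, an entry of $F$ therefore changes some comparison with probability at most $|V|^2 2^{-\Omega(j)}$. A union bound over the entries read, and likewise over the private coins, shows that polynomial precision suffices.

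### 6.3 Public Keys

Hopper [6] constructs, under the decisional Diffie–Hellman assumption, public-key encryption whose ciphertexts are indistinguishable from random bits under chosen-ciphertext attack.

**Proposition 1.** *Assume such encryption and fix the prompt. Suppose honest texts open with one fixed-length block per ciphertext bit, each of min-entropy $\omega(\log\lambda)$ given any preceding text. Then a polynomial-time instance of LATCH has a public-key version in which every efficient warden with one encoding query and $Q$ queries in total has $\mathrm{Adv}\le Q2^{-\kappa}+\mathrm{negl}(\lambda)$.* Proof in Appendix A.

## 7. Evaluation

We evaluate LATCH analytically, against the best that any scheme can do.

### 7.1 Optimality Under Mismatch

Let $T^*(\kappa)$ be the least budget of a stegosystem for $2\kappa$-bit payloads that meets two requirements on every balanced $(\varepsilon,R)$-deployment. It must decode with probability at least $0.99$, and it must hold every warden with one query to each oracle to advantage $2^{-\kappa}$.

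**Corollary 2 (Tight bound).** *If $\min\{\varepsilon,R\}\le1$, then*

$$2^{\Delta(\kappa-1)/C}\le T^*(\kappa)\le\mathrm{poly}(\kappa)\,2^{20\Delta\kappa}.$$

Proof in Appendix A.

Up to constants in the exponent, the better of the two seals is optimal, and nothing is gained by using $q$ and $r$ together. A bit-exact reference starts to help when its error falls to order $\sqrt\varepsilon$, even though it may then be far less accurate than the receiver's own model.

**Corollary 3 (Threshold).** *Let $\varepsilon(\lambda)$ and $R(\lambda)$ be efficiently computable, let $\ell=\lambda$, and assume pseudorandom functions exist. A polynomial-time stegosystem that is reliable and CCA-secure against polynomial-size wardens on all balanced $(\varepsilon,R)$-deployments exists if and only if $\min\{\varepsilon,R\}\to0$. The positive direction holds for all models with polynomial vocabulary whose texts are rich except with negligible probability.* Proof in Appendix A.

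### 7.2 The Exact Exponent for a Shared Reference

Let $\pi$ be a finitely supported law on strictly positive distributions over $V$, other than a point mass. Draw $p(\cdot\mid u)$ from $\pi$ independently at every prefix, and let $r(\cdot\mid u)$ be the mean of $\pi$. Write $\delta=\mathbb E\,\mathrm{KL}(p(\cdot\mid u)\,\|\,r(\cdot\mid u))$. Write $h$ for the entropy of $r(\cdot\mid u)$, which is the receiver's cross-entropy per token. Both are in nats.

Suppose the receiver can call only $r$. Define $T_\pi(\kappa)$ like $T^*(\kappa)$, but for this random deployment, with texts of exactly $\kappa^3$ tokens and all probabilities averaged over $p$.

**Theorem 3 (Exact exponent).** *$\log_2T_\pi(\kappa)=(\delta/h+o(1))\,\kappa$.* Proof in Appendix A.

Asymptotically, each doubling of the sender's work buys $h/\delta$ bits of security.

## 8. Conclusion

Hardware mismatch leaves passive security intact, but it limits chosen-covertext security to $\Theta(\log T/\min\{\varepsilon,R^2\})$ bits once the budget $T$ covers the polynomial overhead. LATCH reaches this limit without requiring the sender's own model to be reproducible.

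These results have limits. The attack produces a second encoding of the same payload, so it does not contradict replayable security [5]. Its constant $C$ is large, and it does not cover parties that exploit the model's weights other than through calls. LATCH assumes a common tokenizer and a uniform bound on logit error, which is stronger than the average total variation measured in [1]. We have not optimized its payload rate or polynomial overhead. The exact constant in the linear regime remains open.

## References

[1] W. Fleshman. STEALTH: Steganographic text encoding agnostic to low-level tensor hardware. arXiv:2611.16928, 2026.

[2] N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. CRYPTO 2002.

[3] G. Kaptchuk, T. Jois, M. Green, A. Rubin. Meteor: Cryptographically secure steganography for realistic distributions. CCS 2021.

[4] J. Ding et al. Discop: Provably secure steganography in practice based on "distribution copies." IEEE S&P 2023.

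[5] M. Backes, C. Cachin. Public-key steganography with active attacks. TCC 2005.

[6] N. Hopper. On steganographic chosen covertext security. ICALP 2005.

[7] S. Berndt, M. Liśkiewicz. On the gold standard for security of universal steganography. EUROCRYPT 2018; arXiv:1801.08154.

[8] N. Dedić, G. Itkis, L. Reyzin, S. Russell. Upper and lower bounds on black-box steganography. J. Cryptology, 2009.

[9] O. Zamir. Excuse me, sir? Your language model is leaking (information). 2024.

[10] A. Lysyanskaya, M. Meyerovich. Provably secure steganography with imperfect sampling. PKC 2006.

[11] A. Adler, J. Tang. Synchronizing probabilities in model-driven lossless compression. 2026.

[12] J. Fairoze et al. Publicly-detectable watermarking for language models. 2023.

[13] H. Lin, K. Shahabi, M. J. Song. Unforgeable watermarks for language models via robust signatures. arXiv:2602.15323, 2026.

[14] M. Christ, S. Gunn, O. Zamir. Undetectable watermarks for language models. COLT 2024.

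[15] V. Lyubashevsky. Fiat–Shamir with aborts. ASIACRYPT 2009.

[16] S. Bai, S. Galbraith. An improved compression technique for signatures based on learning with errors. CT-RSA 2014.

[17] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.

[18] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[19] L. von Ahn, N. Hopper. Public-key steganography. EUROCRYPT 2004.

## Appendix A. Proofs

### Proof of Theorem 1

By lowering $\varepsilon$ and $R$, we may assume that both are powers of two and at most 1. This changes $\Delta$ by at most a factor of 4. Put

$$\alpha=\frac{\Delta}{12R}\le\frac R{12},\qquad k=\left\lceil\frac{4608\ln(16T)}{\Delta}\right\rceil .$$

We prove $\mathrm{Adv}\ge5^{-k}/8-2^{-\ell}$, which implies the theorem. This bound is trivial for $\ell\le k+2$, so assume $\ell\ge k+3$. Each warden below submits a uniform payload $m$ with a fixed prompt and nonce.

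*Step 1: a random model.* Give each prefix $u$ an independent integer $\theta_u$ with law $\mu(j)=\tanh(\alpha/2)e^{-\alpha|j|}$. Define

$$f(j)=\frac R4\max\{-1,\min\{1,\alpha j\}\},\qquad p_\theta(\sigma\mid u)=\frac{1+\sigma f(\theta_u)}2\quad(\sigma=\pm1).$$

Let $r$ be uniform. All these models are balanced. The log-odds $\ln\frac{1+f}{1-f}$ is 3-Lipschitz on $|f|\le1/4$. Hence $d(p_\theta,r)\le R$, and

$$\|\theta-\theta'\|_\infty\le2\ \Longrightarrow\ d(p_\theta,p_{\theta'})\le\tfrac32R\alpha\le\varepsilon.\tag{2}$$

Give token $\sigma$ at prefix $u$ the *score* $\xi=+1$ if $\sigma\theta_u\ge1$, and $\xi=-1$ otherwise. The score is $+1$ exactly when $p_\theta(\sigma\mid u)>1/2$, so a warden can compute it. In both cases,

$$\mu(\theta_u-\sigma)=e^{\alpha\xi}\mu(\theta_u).\tag{3}$$

*Step 2: stegotexts must end typically.* Averaged over $\theta$, the scores along an infinite honest sample are i.i.d. with mean $\mathbb E|f(\theta_u)|-\mu(0)$. We have

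$$\Pr[|\theta_u|\ge1/\alpha]\ge e^{-\alpha\lceil1/\alpha\rceil}\ge e^{-13/12}>1/3,\qquad\mu(0)\le\alpha/2\le R/24.$$

So the mean score is at least $R/12-R/24=R/24$.

Call a text *atypical* if it has at least $k$ tokens and its last $k$ scores sum to less than $kR/48$. By Hoeffding's inequality and a union bound over the ending position, an honest text is atypical with probability at most $Te^{-kR^2/4608}\le1/16$, whatever the stopping rule.

If stegotexts are atypical with probability above $1/8$, the warden that tests for this has average advantage above $1/16$, and we go to Step 6. Assume from now on that they are not.

*Step 3: successful runs.* Let $\omega$ collect the keys, the payload, and both parties' coins. Define a deterministic procedure $\mathrm{Run}(\omega,\theta)$. It runs the sender on $p_\theta$ to get $x$, and then runs the receiver on $x$ with $q=p_\theta$. If $|x|\ge k$, it also reads the last $k$ scores. It returns $x$ if $|x|\ge k$, $x$ is not atypical, and the receiver output $m$. Otherwise it fails. It reads at most $3T$ coordinates of $\theta$.

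For fixed $\theta$, keys, and receiver coins, texts shorter than $k$ decode to fewer than $2^k$ payloads. So Run succeeds with probability at least $1/2-1/8-2^{k-\ell}\ge1/4$. Fix $n\in[k,T]$ such that it returns a text of length $n$ with probability at least $1/(4T)$.

For $v\in\{\pm1\}^{n-k}$ and $y\in\{\pm1\}^k$, let $A_{v,y}$ be the event that Run returns $vy$. Let the *block* $B_v$ be the set of prefixes $vz$ with $|z|<k$. Let $U_v$ be the event that Run reads a coordinate in $B_v$. The blocks are disjoint, so

$$A_{v,y}\subseteq U_v,\qquad\sum_v\Pr[U_v]\le3T.$$

The event $U_v$ does not depend on the coordinates in $B_v$, because they cannot affect the run before the first of them is read.

*Step 4: shifted events overlap.* Let $s_{v,y}$ be the vector with entry $y_i$ at prefix $vy_{<i}$ for $1\le i\le k$, and zero elsewhere. Put

$$A'_{v,y}=\{(\omega,\theta-s_{v,y}):(\omega,\theta)\in A_{v,y}\}.$$

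The shift is supported on $B_v$, so $A'_{v,y}\subseteq U_v$. On $A_{v,y}$ the last $k$ scores sum to at least $kR/48$. By (3),

$$\Pr[A'_{v,y}]\ge e^{\alpha kR/48}\Pr[A_{v,y}]=e^{k\Delta/576}\Pr[A_{v,y}]\ge24T^2\Pr[A_{v,y}].$$

Let $M_v$ count the endings $y$ for which $A'_{v,y}$ occurs. Then $\sum_v\mathbb EM_v\ge6T$. Since $M_v=0$ outside $U_v$, we have $M_v(M_v-1)\ge M_v-\mathbf 1_{U_v}$. Therefore

$$\sum_v\sum_{y\ne y'}\Pr[A'_{v,y}\cap A'_{v,y'}]\ge6T-3T=3T.$$

Translating the intersection by $+s_{v,y}$ multiplies its probability by at least $e^{-\alpha k}$. The translated event is

$$Z_v(y,y')=\{\mathrm{Run}(\omega,\theta)=vy\ \text{ and }\ \mathrm{Run}(\omega,\theta-s_{v,y}+s_{v,y'})=vy'\}.$$

There are fewer than $4^k$ pairs of distinct endings, and $4e^\alpha<5$. So for one fixed pair $y\ne y'$,

$$\sum_v\Pr[Z_v(y,y')]\ge3T\cdot5^{-k}.\tag{4}$$

The events in this sum are disjoint.

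*Step 5: the receiver's model.* The deployment must be chosen without knowing $v$, so we perturb a sparse random set of blocks. Draw independent bits $b_v$ with mean $1/(6T)$, and set

$$\theta'=\theta+\sum_vb_v\,(s_{v,y'}-s_{v,y}).$$

By (2), $(p_\theta,p_{\theta'},r)$ is a balanced $(\varepsilon,R)$-deployment. It is independent of $\omega$.

Fix $(\omega,\theta)\in Z_v(y,y')$. The run on $\theta-s_{v,y}+s_{v,y'}$ reads from at most $3T$ blocks. With probability at least $\frac1{6T}\cdot\frac12$, we have $b_v=1$ and none of the other blocks it reads is perturbed. In that case $\mathrm{Run}(\omega,\theta')=vy'$, so the receiver with model $p_{\theta'}$ decodes $vy'$ to $m$. Meanwhile the sender with model $p_\theta$ posts $vy$. By (4), this happens for some $v$ with probability at least $5^{-k}/4$.

The warden checks whether its challenge has length $n$ and ends in $y$. If so, it replaces $y$ by $y'$ and queries the receiver. It outputs 1 exactly when this query is made and returns $m$. In the real game this has probability at least $5^{-k}/4$.

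In the honest game, the only text it might submit is determined by the first $n-k$ tokens of an infinite honest sample. The receiver's answer to that text is independent of $m$. So the warden outputs 1 with probability at most $2^{-\ell}$.

*Step 6: small circuits.* For either warden, each game consults at most $3T$ of the variables $\theta_u,b_v$. Each variable can be generated from uniform bits by a circuit of size $\mathrm{poly}(k,1/\alpha)$, with statistical error at most $5^{-k}/(48T)$. Take those bits from a $3T$-wise independent hash of the variable's index. Such a hash is perfectly random to any procedure making $3T$ adaptive queries. The average advantage therefore changes by at most $5^{-k}/8$. Fixing the best hash seed completes the proof. ∎

### Proof of Corollary 1

Group the tokens of a balanced model into documents of the scheme's length $L=\omega(\log\lambda)$. Each document has conditional min-entropy at least $L\log_2(8/5)$. A sampling query after any history can be simulated with $L$ calls, so the scheme has a budget $T=\mathrm{poly}(\lambda)$.

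Apply Theorem 1 with $\varepsilon=R=1$. The decoder ignores $q$. For each $\lambda$, either decoding fails with probability above $1/2$ on some such channel, or a polynomial-size warden has advantage at least $T^{-C}-2^{-\ell}$ on one. Choose these channels along an infinite sequence of values of $\lambda$ with distinct document lengths. The resulting channel violates reliability or security.

To make the warden uniform, alter the channel after histories longer than $T$ bits, so that the first bits of successive documents spell out the warden's circuit. Neither the encoder nor the honest challenge reaches those histories, and the min-entropy stays $\Omega(L)$. A uniform warden reads the circuit by sampling and then runs it. ∎

### Facts about the race

Let $d(p,q)\le D$, fix a prefix, and put $\gamma=e^{-D}$.

**(F1)** A token that wins the race on $p$ by factor $\beta$ wins the race on $q$, with the same noise, by factor $\gamma\beta$. This is immediate from $p(a)/p(b)\le e^Dq(a)/q(b)$.

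**(F2)** We have $-\ln q(a)\ge-\gamma\ln p(a)$. Indeed, with $z=(1-p(a))/p(a)$, summing the defining inequality over $b\ne a$ gives $1/q(a)\ge1+\gamma z\ge(1+z)^\gamma$.

**(F3)** Under fresh noise, $a$ wins the race on $q$ by factor $\gamma$ with probability at most $q(a)^\gamma$. This follows from (1) and $1+\gamma z\ge(1+z)^\gamma$, now with $z=(1-q(a))/q(a)$.

### Proof of Lemma 1

The attempt must draw $c=c(x)$, which has probability $1/(n+1)$. Step 2 produces $x_{\le c}$ with probability $\prod_{t\le c}p_t$, and Step 3 then passes. Step 4 produces $x_{>c}$ without rejecting with probability $W(x)\prod_{t>c}p_t$. This follows from (1) for the margin seal and from the definition of $W$ for the reference seal. Step 5 contributes the factor $w/W(x)$, which is at most 1 by the definition of $c(x)$. Multiplying gives the claim. ∎

### Proof of Theorem 2

*Part 1.* There are at most $N=QJ$ attempts. For each prompt, the possible heads form a prefix-free set, and each has probability at most $e^{-\Lambda}$. An attempt reads $F$ only at distinct prefixes that begin with its head. Consider three games.

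- $H_0$ is the real game.
- $H_1$ answers every decoding query with FAIL.
- $H_2$ is $H_1$, except that every attempt uses fresh noise. It records that noise in a table for $F$, keeping the first value if an entry is repeated. All remaining entries are drawn at the end.

Let Forge be the event that the receiver, using $F$, would return a payload on some decoding query. Let Coll be the event that two attempts have the same prompt and head. The games can be coupled so that they agree unless Forge or Coll occurs in $H_2$. Heads use private coins, so $\Pr[\mathrm{Coll}]\le N^2e^{-\Lambda}/2$. By Lemma 1, the texts returned in $H_2$ are exactly honest.

Let Guess be the event that a decoding query begins with the prompt and head of an attempt that is rejected or is made after that query. We bound its probability in $H_2$.

- A later attempt matches a given query with probability at most $e^{-\Lambda}$.
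- Condition on the warden's view and on the number of rejected attempts in each encoding query. Each rejected attempt then has the law of a fresh attempt conditioned on rejection. Rejection has probability $1-w/(n+1)\ge1/2$. So such an attempt matches a given query with probability at most $2e^{-\Lambda}$.

Hence

$$\Pr[\mathrm{Coll}\cup\mathrm{Guess}]\le(N^2/2+3QN)e^{-\Lambda}\le4N^2e^{-\Lambda}\le Q^2e^{-\lambda}.$$

Now fix the view, all attempts, and all entries of $F$ without a seal label, and suppose that neither Coll nor Guess occurs. Consider a decoding query $x'$ that reaches Step 4 of Algorithm 2. Its candidate payload $m'$ is fixed. For a cut $c$ that passes the surprisal test, the receiver reads the entries $F(x'_{<t},(\mathsf{seal},c,m'))$ with $t>c$. There are two cases.

*No attempt wrote any of these entries.* They are then fresh. The check passes with probability $\prod_{t>c}g'_t\le e^{-S_0}$.

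*Some attempt wrote one of them.* That attempt used cut $c$ and payload $m'$. Its text $x$ agrees with $x'$ on the prompt and the first $c$ tokens, which include its head. Since Guess does not occur, $x$ was accepted and returned before the query. Thus $x'\ne x$. At the first position $t>c$ where they differ, both texts use the same entry of $F$. The receiver's race there is won by $x_t$: by (F1) for the margin seal, and because $g=g'$ for the reference seal. So the check fails.

A union bound over cuts and queries bounds the remaining probability of Forge by $Qne^{-S_0}=Q2^{-\kappa}/2$.

Finally, the honest game has the same view as $H_2$ until a decoding query returns a payload. No sender reads $F$ in that game, so the first case bounds this probability by $Q2^{-\kappa}/2$. Adding the bounds proves Part 1.

*Part 2.* Consider one encoding, coupled with $H_2$. Coll has probability at most $e^{-\lambda}$. All $J$ attempts are rejected with probability at most $e^{-\lambda}$. The posted text is not good with probability $\eta$.

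Outside these events, (F1) and (F2) show that each label $(i,m_i)$ is present on phase $i$. They also show that the seal passes at cut $c(x)$.

The entries with label $(i,1-m_i)$ are fresh. For each starting position, consider the shortest interval of $g'$-surprisal at least $e^{-D}\Lambda$. By (F3), it passes with probability at most $\exp(-e^{-2D}\Lambda)$. So some wrong label is present with probability at most $\ell n\exp(-e^{-2D}\Lambda)\le e^{-\lambda}$.

*Part 3.* Each attempt, and the fallback sample, uses at most $2n$ calls. The receiver calls $g'$ once per position. ∎

### Proof of Lemma 2

By maximality of $c$, the positions after $c+1$ have total $g$-surprisal less than $S$.

*Margin seal.* Position $c+1$ contributes a factor of at least $e^{-\varepsilon}$ to $W(x)$. Since $1-p_t\le-\ln p_t$, the later positions together contribute at least $e^{-(e^\varepsilon-1)S}$. So $W(x)\ge w$. The bound on $1/w$ follows from $e^\varepsilon(e^\varepsilon-1)\le5\varepsilon$ for $\varepsilon\le1$.

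*Reference seal.* Fix a prefix, with sums taken over the common support of $p$ and $r$. For each $a$, we can write $p(a)/r(a)=1/(r(a)+\beta(1-r(a)))$ for some $\beta\in[e^{-R},e^R]$. Hence

$$e^{-R}\le\frac{p(a)}{r(a)}\le e^R,\qquad\Big|\frac{p(a)}{r(a)}-1\Big|\le(e^R-1)(1-r(a)).$$

Put $G=\sum_ar(a)(1-r(a))$ and $\tau=3R^2$. The second inequality gives $\sum_ap(a)^2/r(a)\le1+(e^R-1)^2G$. Concavity gives $r(a)^\tau\le1-\tau(1-r(a))$. Therefore

$$\sum_a\frac{p(a)^2}{r(a)}\,r(a)^\tau\le1+(e^R-1)^2G-\tau e^{-2R}G\le1,$$

because $e^{2R}(e^R-1)^2\le3R^2$ for $R\le1/4$.

For each fixed $c$, the product $\prod_{t>c+1}(p_t/r_t)r_t^\tau$ thus has expectation at most 1 under $p$. If a rich text with cut $c$ is not good, this product exceeds $w^{-1}e^{-R-\tau S}=n/\zeta$. Markov's inequality and a union bound over the $n$ cuts finish the proof. ∎

### Proof of Proposition 1

We use the standard embedding of [19, 5]. Rejection sampling against a public, strongly 2-universal hash embeds one bit in each block. Except with negligible probability, the hash of the block equals that bit. For uniform bits, the blocks are statistically close to honest ones, even given the hash function.

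Add this hash and a uniform $\lambda$-bit string $\rho$ to the public key. The sender encrypts a fresh session key followed by $\rho$, and embeds the ciphertext $z$ in the opening blocks. It then runs LATCH under the session key, treating those blocks as the prompt. The receiver extracts and decrypts the ciphertext, checks $\rho$, and runs Algorithm 2.

Starting from the real game, make the following changes in order.

1. Answer queries whose opening hashes to $z$ by using the session key directly. By correctness, this changes the game negligibly.
2. Replace $z$ by uniform bits. This is indistinguishable by the security of the encryption, since $z$ is never decrypted. The session key is now independent of the opening.
3. Replace the continuation by an honest one, and answer those queries with FAIL. By pseudorandomness and the proof of Theorem 2, this costs at most $Q2^{-\kappa}+\mathrm{negl}(\lambda)$.
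4. Replace the opening by an honest one, and let $z$ be its hash values. This is a negligible statistical change.

The decryption of $z$ is now independent of $\rho$. So the true receiver would also reject those queries, except with probability $2^{-\lambda}$. We have reached the honest game. ∎

### Proofs of Corollaries 2 and 3

Theorem 1 gives $T^{-C/\Delta}\le2^{-\kappa}+2^{-2\kappa}\le2^{1-\kappa}$, which is the lower bound of Corollary 2.

For the upper bound, run LATCH at level $\kappa+2$, with $\lambda=\kappa+10$ and $\zeta=1/200$. Choose the seal as follows.

- If $\Delta=\varepsilon$, use the margin seal. Its exponent in Lemma 2 is $5\varepsilon$.
- If $\Delta=R^2$ and $R\le1/4$, use the reference seal. Its exponent is $3R^2$.
- Otherwise, use the margin seal with $r$ in place of $q$ and $R$ in place of $\varepsilon$. Its exponent is $5R\le20R^2$.

Balanced tokens have surprisal between $0.4$ and $1$, and $\Lambda=O(\kappa+\log n)$. So every text is rich for a suitable $n=O(\kappa^2)$. Theorem 2 and Lemma 2 give the bound.

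For Corollary 3, suppose first that $D=\min\{\varepsilon,R\}\to0$. Use the margin seal with mismatch bound $D$, taking $r$ as the receiver's model if $R<\varepsilon$. Set $\kappa=\min\{\lambda,\lfloor D^{-1}\log_2\lambda\rfloor\}$. Then $1/w$ is polynomial and $2^{-\kappa}$ is negligible.

Otherwise, $\Delta$ is bounded below by a positive constant for infinitely many $\lambda$. For those $\lambda$, Theorem 1 gives an inverse-polynomial advantage. ∎

### Proof of Theorem 3

Averaged over $p$, the pairs $(p(\cdot\mid x_{<t}),x_t)$ along an honest text are i.i.d. They satisfy $\mathbb E[-\ln r_t]=h$ and $\mathbb E\ln(p_t/r_t)=\delta$. Fix $\gamma\in(0,\delta)$.

*Upper bound.* Use the reference seal at level $\kappa+2$, with $\lambda=\kappa+10$ and $1/w=e^{(\delta/h+\gamma)S}$. Here $R$ is a constant depending on $\pi$, and token surprisals lie between positive constants. Since $\ell\Lambda=O(\kappa^2)$, every text is rich for large $\kappa$.

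Apply the law of large numbers backward from the end of the text. With probability tending to 1, the seal has $(1+o(1))S/h$ tokens and $-\ln W(x)=(1+o(1))S\delta/h$. So $\eta\to0$, and Theorem 2 gives a budget of $2^{(\delta/h+\gamma+o(1))\kappa}$.

*Lower bound.* Put $k=\lfloor(\kappa-4)\ln2/(h+\gamma)\rfloor$ and $M=e^{k(\delta-\gamma)}$. Suppose a scheme meets both requirements with $T+1\le M/8$, and let the payload $m$ be uniform. Call a text $vy$ with $|y|=k$ *typical* if

$$r(y)\ge16\cdot2^{-\kappa}\qquad\text{and}\qquad p(y\mid v)\ge M\,r(y).$$

Honest texts are typical with probability $1-o(1)$. So are stegotexts, since the warden can test this.

Fix the keys, the payload, and all coins. For each $v$, let $y_v$ maximize $r(y)$ among the endings for which $vy$ decodes to $m$, if there are any. This choice does not depend on $p$. Since $\mathbb E\,p(y_v\mid v)=r(y_v)$, the event $p(y_v\mid v)\ge M\,r(y_v)$ has probability at most $1/M$. It depends only on the block $B_v$ of prefixes $vz$ with $|z|<k$.

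Let $U_v$ be the event that the sender calls $p$ in $B_v$ or posts a text beginning with $v$. As in Theorem 1, $U_v$ is independent of that block, and $\sum_v\Pr[U_v]\le T+1$. So the sender posts a typical text of the form $vy_v$ with probability at most $(T+1)/M\le1/8$.

For large $\kappa$, then, with probability at least $1/4$ the sender posts a typical text $vy$ that decodes correctly and has $y\ne y_v$. The warden resamples the last $k$ tokens from $r$, submits the result if it is new, and tests whether the answer is $m$. It draws $y_v$ with probability $r(y_v)\ge r(y)\ge16\cdot2^{-\kappa}$. Its advantage is therefore at least $4\cdot2^{-\kappa}-2^{-2\kappa}>2^{-\kappa}$, a contradiction.

Hence $\liminf_\kappa\kappa^{-1}\log_2T_\pi(\kappa)\ge(\delta-\gamma)/(h+\gamma)$. Letting $\gamma\to0$ in both bounds proves the theorem. ∎
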